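# A Five-Halves Law for Test-Time Adaptation to Any Risk Estimable from $m$ Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time risk adaptation trains an agent without reference to risk and later asks it to optimize a risk metric chosen at deployment. We determine how much training this takes when the metric has no structure. Our only assumption on the objective is that it can be estimated from $m$ rollouts by a known estimator with values in $[0,1]$. It need not be convex, and no Lipschitz constant enters. In a tabular MDP with $S$ states, $A$ actions, horizon $H$ and a simulator, we show that

$$\widetilde O\big(H^5\,SA\,m\min\{S,m^{3/2}\}/\varepsilon^4\big)$$

simulator calls, made before the objective is known, yield a history-dependent policy that is $\varepsilon$-optimal up to the estimator's bias. For constant $\varepsilon$ and $H\ge\lceil\log_AS\rceil+2$, the dependence on $S$, $A$ and $m$ is optimal up to logarithms, even for learners that know the objective in advance. Thus, when $S\ge m^{3/2}$, a risk that takes $m$ rollouts to measure takes about $m^{5/2}$ samples per state–action pair to optimize in the worst case. The result is statistical, and our procedure is not computationally efficient.

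## 1 Introduction

The risks that matter to a deployed agent are often specified after training has ended. TRAM [1] proposes to keep training risk-agnostic and to accept an arbitrary risk metric at test time. This raises a basic question: can risk-agnostic training support arbitrary risk metrics, and at what cost?

**Why Existing Guarantees Fall Short.** The analysis in [1] assumes an $L$-Lipschitz risk bounded by $K$. For risk weight $c$, its bound contains a term $(4L+K)c$ that no amount of training removes. Guarantees with vanishing error use linearity, convexity or the form of a particular risk measure. Without such structure, the standard method is to learn the whole transition model, at a cost quadratic in $S$.

**What Is Needed: An Operational Notion of Risk.** A risk requirement is useful only if someone can check it by watching the agent. We therefore consider every objective that can be estimated from $m$ rollouts. The question becomes whether a risk that is cheap to *measure* is also cheap to *optimize*.

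**Our Answer.** It is, and the worst-case exchange rate is the power $5/2$. For tabular MDPs with a simulator we prove the following.

1. **Upper bound.** For fixed horizon and accuracy, $\widetilde O(SA\,m^{5/2})$ risk-agnostic samples suffice for any such objective (Theorem 4.1).
2. **Matching lower bound.** For horizons at least logarithmic in $S$, some occupancy-based objective needs $\widetilde\Omega(SA\,m\min\{S,m^{3/2}\})$ samples, even if it is known during training (Theorem 4.2).
3. **An imitation theorem.** Under any known finitely supported prior, a learner with this much data can imitate an agent that knows the environment, so well that $m$ rollouts cannot tell them apart (Theorem 4.3).

## 2 Related Works

Successor features transfer across rewards [2], and have been extended to mean–variance objectives [3] and general utilities [1, 4]. Reward-free exploration handles all rewards simultaneously with order $S^2A$ episodes [5]. Order $SA$ suffices for polynomially many rewards chosen independently of the data [6–8]. For convex constraints on $d$ expected returns, the leading term is $SA\min\{d,S\}$ [9]. Recent work gives bounds for particular families of risk measures [10, 11] and for concave utilities [12]. We know of no earlier bound that is nearly linear in $S$ for all objectives estimable from $m$ rollouts.

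**Table 1:** Leading dependence on $S$, $A$ and $m$ when the objective is revealed after data collection.

| Method | Objective | Access | Samples |
|---|---|---|---|
| Reward-agnostic [6–8] | linear | online | $SA$ |
| Vector reward-free [9] | convex, $d$ returns | online | $SA\min\{d,S\}$ |
| Model learning | any, $m$ rollouts | simulator | $S^2Am$ |
| This paper | any, $m$ rollouts | simulator | $SAm\min\{S,m^{3/2}\}$, tight |

Our proofs use several existing ideas. Parallel sampling comes from [13], and the reuse of random scenarios across policies from [14]. Removing correlations by conditioning is known as pinning or correlation rounding [15, 16]. Lemma A.2 is an entropy-increment argument in the style of [17].

The closest precedents for our imitation theorem lie outside RL: de Finetti and subsampling theorems for games with independent questions [18, 19], and the simulation of adaptive statistical adversaries by oblivious ones [20]. Our lower bound combines collision-based consistency checks [19, 21] with moment matching [22]. The main new ingredient is the library-halving argument of Lemma B.1.

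## 3 Problem Formulation

### 3.1 Preliminaries

The state and action spaces have sizes $S,A\ge2$, and the initial state is fixed. A *site* is a triple $x=(h,s,a)$. A *model* $P$ assigns a next-state law $P(\cdot\mid x)$ to each site.

Trajectories $\tau=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$ form a set $\mathcal T$, and we put $\ell=\log|\mathcal T|=H\log(SA)$. The prefix $\xi_h=(s_1,a_1,\dots,s_h,a_h)$ ends at the site $x(\xi_h)$. *Dynamics* $Q$ assign a next-state law to each prefix, so models are a special case.

Policies may use memory and private coins within an episode. Equivalently, they map histories to action distributions. We write $\mu(\pi,Q)$ for the trajectory law of $\pi$ under $Q$.

A *sheet* $\omega$ contains one independent draw $\omega(x)\sim P(\cdot\mid x)$ at every site. It costs $HSA$ simulator calls. Since a trajectory never repeats a site, one sheet generates one rollout of any policy.

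### 3.2 Test-Time Adaptation Problem

An *$m$-audit* is any function $T:\mathcal T^m\to[0,1]$. Its value is

$$J_T(\pi,P)=\mathbb E_{\tau_1,\dots,\tau_m\sim\mu(\pi,P)}\,T(\tau_1,\dots,\tau_m),$$

where the rollouts are independent. An objective $J$, such as a rescaled difference between return and risk, is *estimated by $T$ with bias $\eta$* if $|J(\pi)-J_T(\pi,P)|\le\eta$ for every policy in the true model.

The learner first calls the simulator without knowing $T$. It then receives $T$ and must output a policy $\hat\pi$ with no further calls. Its *regret* is $\max_\pi J_T(\pi,P)-J_T(\hat\pi,P)$.

### 3.3 Limitations of Standard Arguments

**L1: Uniform evaluation is expensive.** Evaluating a library of $e^t$ agents by a union bound uses order $mt$ sheets. Deterministic Markov policies alone give $t=SH\log A$.

**L2: Model learning is expensive.** Predicting $m$ rollouts from the empirical model uses order $Sm$ sheets.

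**L3: Duality is unavailable.** Since $J_T$ need not be concave in the trajectory law, the usual reduction to linear rewards does not apply.

## 4 Proposed Approach

### 4.1 The Procedure

**Algorithm 1.**

1. *Training:* draw $n$ sheets.
2. *Test time:* given $T$, choose a randomized map from $n$ sheets to policies that minimizes the worst-case expected regret over models.
3. Apply this map to the stored sheets.

The work lies in bounding the minimax value in step 2.

### 4.2 Theoretical Insights

Throughout, $C$ and $c$ denote positive absolute constants, and $\varepsilon\in(0,1]$.

**Theorem 4.1 (Upper bound).** *Let $\iota=\log(SAHm/\varepsilon)$ and*

$$n=\big\lceil C H^4\iota^7\,m\min\{S,m^{3/2}\}/\varepsilon^4\big\rceil .$$

*For every $m$-audit and every model, Algorithm 1 with $n$ sheets has expected regret at most $\varepsilon$.*

*Proof.* See Appendix B. ∎

**Theorem 4.2 (Lower bound).** *Let $S\ge40$, $H\ge\lceil\log_AS\rceil+2$ and $m\ge1$. There is an $m$-audit that reads one state–action pair from each rollout and has the following property. Suppose a learner knows this audit, makes at most $K$ adaptive simulator calls, and has expected regret at most $1/4$ in every model. Then*

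$$K\ge c\,SA\,m\min\{S,m^{3/2}\}/\log^3(SA).$$

*Proof.* See Appendix C. ∎

**Implication.** In the worst case over $m$-audits, at constant accuracy and for these horizons, knowing the risk during training saves at most logarithmic factors and powers of $H$.

Theorem 4.1 follows from a statement that does not mention audits.

**Theorem 4.3 (Imitation).** *Let $\{\pi_z\}$ be a library of at most $e^t$ policies, where $t\ge2$. Let the model $P$ and an index $Z$ have any known, finitely supported joint law. A learner that sees only $O(H^2\ell^2\log^5(2t)\,m^{5/2}/\varepsilon^4)$ sheets can output a policy $\hat\pi$, possibly outside the library, with*

$$\mathrm{TV}\Big(\mathbb E\,\mu(\pi_Z,P)^{\otimes m},\ \mathbb E\,\mu(\hat\pi,P)^{\otimes m}\Big)\le\varepsilon .$$

*Proof.* See Appendix B. ∎

**Where $5/2$ comes from.** Ignore logarithms and powers of $H$. After $n$ sheets, knowing $Z$ changes next-state predictions by only $\delta\approx\sqrt{t/n}$ in total variation. An agent with a resampled index can therefore reproduce all but about $\delta m$ of the $m$ rollouts. A common fallback policy completes the others.

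We retain $t/2$ nats of $Z$, chosen so that each exceptional rollout shares only about $m/t$ nats with the rest. Halving $t$ then costs $\delta m\cdot m/t=m^2/\sqrt{tn}$ in relative entropy. Once $t\ll n/m$, the index can be discarded. The last halving is the most expensive and costs about $m^{5/2}/n$.

### 4.3 Many Risks from One Training Run

**Corollary 4.4.** *Let $k$ objectives be chosen independently of the data, each estimated by a known $m$-audit with bias $\eta$. With $n$ as in Theorem 4.1, $O(n\log(2k/\zeta))$ sheets yield a $(4\varepsilon+2\eta)$-optimal policy for each objective, simultaneously with probability at least $1-\zeta$.*

*Proof.* See Appendix B. ∎

## 5 Examples

Assume bounded rewards and rescale each objective to $[0,1]$.

**Variances.** Return variance [3] and per-step reward variance [1] have unbiased $2$-audits, since $\mathrm{Var}(X)=\frac12\mathbb E(X-X')^2$ for an independent copy $X'$.

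**Barriers.** After clipping, the barrier risk of [1] is a $\Lambda$-Lipschitz function of one danger probability. It has bias at most $\eta$ with $m=\lceil\Lambda^2/\eta^2\rceil$.

**Unstructured requirements.** The probability that $m$ independently running robots never meet is an $m$-audit value. So is the probability of passing any acceptance test based on $m$ trials.

For a risk that needs $m\ge S^{2/3}$ rollouts, our bound is no better than model learning. Divergences from an expert over the whole state space can fall in this range.

## 6 Conclusions

In tabular MDPs with a simulator, any objective estimable from $m$ rollouts can be optimized from risk-agnostic data. The worst-case dependence on $S$, $A$ and $m$ is $SAm\min\{S,m^{3/2}\}$ up to logarithms, although individual risks can be easier.

We have not optimized the powers of $H$ and $1/\varepsilon$, and we do not treat online exploration. Efficient computation will need further assumptions, since even a $1$-audit can test whether the action sequence satisfies a Boolean formula.

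# Appendix

## A Information-Theoretic Lemmas

In Lemmas A.1–B.1, every random variable takes finitely many values, including the model $P$. We use three conventions.

- $X$ is *generated from* $Y$ if it is produced from $Y$ and new independent coins.
- Sheets are *fresh* if, given $P$, they are independent of each other and of all earlier variables.
- The *dynamics of* a trajectory law $\lambda$ are $Q(s\mid\xi)=\lambda(\xi,s)/\lambda(\xi)$, taken to be uniform when $\lambda(\xi)=0$.

Let $\mathsf h^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. We use $\mathrm{TV}^2\le\mathsf h^2\le\mathrm{KL}$, Pinsker's inequality, convexity and data processing.

The first lemma is known [23, 24]. We include a short proof.

**Lemma A.1.** *If two laws $\mathbb P,\mathbb Q$ of a finite sequence have conditional kernels $p_i,q_i$, then $\mathsf h^2(\mathbb P,\mathbb Q)\le10\eta$, where $\eta=\mathbb E_{\mathbb P}\sum_i\mathsf h^2(p_i,q_i)$.*

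*Proof.* Under $\mathbb P$, let $M_i=\prod_{j\le i}\sqrt{q_j/p_j}$ along the sequence. Then $\mathbb E[M_i\mid\text{past}]=M_{i-1}(1-\mathsf h^2(p_i,q_i)/2)$, and $M_i^2$ is a supermartingale.

Let $M^*$ be the final value of $M$ stopped when it first exceeds $2$. Then $1-\mathbb EM^*\le\eta$, and so $\mathbb E(M^*-1)^2\le2\eta$. Since $u\le2(u-1)^2$ for $u\ge2$, we get $\mathbb E[M^*;M^*>2]\le4\eta$. The unstopped final value therefore has mean at least $1-5\eta$. That mean equals $1-\mathsf h^2(\mathbb P,\mathbb Q)/2$. ∎

**Lemma A.2 (Regularity).** *Suppose $I(Z;V_j\mid G)\le a_j$ with $a_j>0$, for $j=1,2,3$. Fix an integer $k\ge1$ and a finite alphabet $\Sigma$. There is a tuple $Z'$ of fewer than $k$ symbols of $\Sigma$, generated from $(G,Z)$, such that every $\Sigma$-valued $X$ generated from $(G,Z,Z')$ satisfies*

$$I(X;V_j\mid G,Z')\le3a_j/k\qquad(j=1,2,3).$$

*Proof.* Start with the empty tuple, and append a violating $X$ whenever one exists. Each addition increases $\sum_jI(Z';V_j\mid G)/a_j$ by more than $3/k$. By data processing this sum never exceeds $3$. ∎

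From now on $\Sigma=\mathcal T^2\cup\{\perp\}$, so $\log|\Sigma|\le3\ell$. A bit or a trajectory can be encoded as one symbol.

**Lemma A.3 (Hiding rare edits).** *Given $Z$, let $(Y_j,b_j)$, $j\le m$, be i.i.d., with $Y_j=(\tau_j,\tau_j')\in\mathcal T^2$ and $b_j\in\{0,1\}$. Assume that:*

- *$b_j=0$ implies $\tau_j=\tau'_j$;*
- *$\tau_1$ and $\tau_1'$ have the same unconditional law;*
- *every $\Sigma$-valued $X$ generated from $Z$ satisfies $I(X;b_1)\le\alpha$ and $I(X;(Y_j,b_j)_{j\le m})\le\beta$.*

*With $\delta=\Pr(b_1=1)$, the laws of $(\tau_j)_j$ and $(\tau_j')_j$ are within total variation distance $8m\alpha+2\sqrt{2m\delta\beta}$.*

*Proof.* We may assume $\delta>0$.

**Step 1: Remove large edit rates.** Let $\mathcal E$ be the event $\Pr(b_1=1\mid Z)>4\delta$, and let $\rho=\Pr(\mathcal E,b_1=1)$. Given $\mathcal E$, the bit $b_1$ has some mean $p>4\delta$. Its KL divergence from $\mathrm{Ber}(\delta)$ is at least $(\sqrt p-\sqrt\delta)^2\ge p/4$. Taking $X=\mathbf 1_{\mathcal E}$ gives $\rho\le4\alpha$.

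Put $b_j^*=b_j\mathbf 1_{\mathcal E^c}$ and $\delta^*=\Pr(b_1^*=1)$. If $\delta^*=0$, the two sequences differ with probability at most $m\rho$, and we are done. Otherwise let $\gamma=\mathrm{Law}(Y_1\mid b_1^*=1)$.

**Step 2: Resample the edited pairs.** Let $\mathbb P$ be the law of $(Y_j,b_j^*)_j$. Obtain $\widetilde{\mathbb P}$ by replacing each $Y_j$ that has $b_j^*=1$ with an independent draw from $\gamma$.

Reveal all the flags $b_j^*$ and the unflagged pairs first. These have the same law under both measures. Then reveal the flagged pairs in order. On $\{b_j^*=1\}$ the event $\mathcal E$ fails, so everything revealed before $Y_j$ is a function of $O_j=(Y_i,b_i)_{i\ne j}$. The chain rule and symmetry give

$$\mathrm{KL}(\mathbb P\|\widetilde{\mathbb P})\le m\delta^*\,I(Y_1;O_1\mid b_1^*=1).$$

**Step 3: Oversample the edits.** Generate $X$ from $Z$ by

$$\Pr(X=y\mid Z)=\frac{\Pr(Y_1=y,\ b_1^*=1\mid Z)}{4\delta},$$

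with the remaining mass on $\perp$. This is a valid kernel by the definition of $\mathcal E$. Given $X\ne\perp$, the pair $(X,O_1)$ has the law of $(Y_1,O_1)$ given $b_1^*=1$. Hence

$$\beta\ge I(X;O_1)\ge\frac{\delta^*}{4\delta}\,I(Y_1;O_1\mid b_1^*=1).$$

So $\mathrm{KL}(\mathbb P\|\widetilde{\mathbb P})\le4m\delta\beta$, and $\mathrm{TV}(\mathbb P,\widetilde{\mathbb P})\le\sqrt{2m\delta\beta}$.

**Step 4: Compare the two coordinates.** The first two assumptions give $\Pr(\tau_1\in\cdot\,,b_1=1)=\Pr(\tau_1'\in\cdot\,,b_1=1)$. Removing $\mathcal E$ removes mass $\rho$ from each side. So the marginals of $\gamma$ satisfy $\delta^*\,\mathrm{TV}(\gamma_1,\gamma_2)\le\rho$.

In $\widetilde{\mathbb P}$, replace $\gamma$ by a maximal coupling of $\gamma_1$ and $\gamma_2$. This changes the law of neither sequence, and each coordinate now disagrees with probability at most $2\rho$. The triangle inequality gives the bound $2m\rho+2\sqrt{2m\delta\beta}$. ∎

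The next lemma transfers rollouts from predicted dynamics to the true model.

**Lemma A.4 (Realization).** *Let $P$, a variable $\mathcal F$ and a policy $\pi$ have any joint law. Let $\tau\sim\mu(\pi,P)$ be generated from them. Let $\lambda=\mathrm{Law}(\tau\mid\mathcal F)$, with dynamics $Q$. Let $B=(\omega_1,\dots,\omega_w)$ be fresh sheets, with $w\ge2m$, and suppose*

$$\mathbb E\,\mathsf h^2\big(\mathrm{Law}(\tau,B\mid\mathcal F),\ \lambda\otimes\mathrm{Law}(B\mid\mathcal F)\big)\le\eta .$$

*If a policy $\sigma$ is generated from $\mathcal F$ and $\mathbb E[\mu(\sigma,Q)\mid\mathcal F]=\lambda$, then*

$$\mathrm{TV}\big(\mathbb E\,\mu(\sigma,P)^{\otimes m},\ \mathbb E\,\mu(\sigma,Q)^{\otimes m}\big)\le C\sqrt{mH(\eta+\ell/w)}.$$

*Proof.* For $j<w$ define

$$P_j=\mathbb E[P\mid\mathcal F,\omega_{\le j}],\qquad L_j=\mathbb E[\mu(\sigma,P)\mid\mathcal F,\sigma,\omega_{\le j}].$$

Conditioning also on $\sigma$ does not change $P_j$.

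**Step 1: $P_j$ is close to $Q$.** Fix $h$ and consider the two maps sending $(\tau,B)$ to

$$(\xi_h,\omega_{\le j},s_{h+1})\qquad\text{and}\qquad(\xi_h,\omega_{\le j},\omega_{j+1}(x(\xi_h))).$$

Their images have the same law under $\mathrm{Law}(\tau,B\mid\mathcal F)$. Under the product law, their last coordinates have conditional laws $Q(\cdot\mid\xi_h)$ and $P_j(\cdot\mid x(\xi_h))$ respectively. Data processing and the triangle inequality give

$$\mathbb E\sum_{\xi_h}\lambda(\xi_h)\,\mathsf h^2\big(Q(\cdot\mid\xi_h),P_j(\cdot\mid x(\xi_h))\big)\le4\eta.$$

Apply Lemma A.1 with expectation under $\mu(\sigma,Q)$. Given $\mathcal F$, the policy $\sigma$ is independent of the sheets, and $\mu(\sigma,Q)$ averages to $\lambda$. Therefore

$$\mathbb E\,\mathsf h^2\big(\mu(\sigma,Q),\mu(\sigma,P_j)\big)\le40H\eta .$$

**Step 2: One rollout is nearly governed by $P_j$.** Let $\xi_h'$ be the prefixes of a separate rollout of $\sigma$ in $P$. Condition on $(\mathcal F,\sigma,\omega_{\le j})$. After a prefix $\xi_h'$ ending at $x$, the next state has the law of $\omega_{j+1}(x)$ given $\xi_h'$. Without the conditioning on $\xi_h'$, that law is $P_j(\cdot\mid x)$. The chain rule and data processing give

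$$\mathbb E\,\mathrm{KL}\big(L_j\|\mu(\sigma,P_j)\big)\le\sum_h I(\xi_h';\omega_{j+1}\mid\mathcal F,\sigma,\omega_{\le j}).$$

Summed over $j$, the right side is at most $H\ell$. So it is at most $2H\ell/w$ for some $j$ with $m\le j<w$. For this $j$,

$$\mathbb E\,\mathsf h^2\big(L_j,\mu(\sigma,Q)\big)\le80H\eta+4H\ell/w. \tag{1}$$

**Step 3: Pass to $m$ rollouts.** For $i\le m$, generate the first $i-1$ rollouts from $\omega_1,\dots,\omega_{i-1}$. Given these rollouts and $(\mathcal F,\sigma)$, the law of the $i$-th rollout is a conditional expectation of $L_j$. By convexity it also satisfies (1). Apply Lemma A.1 across the $m$ rollouts, conditionally on $(\mathcal F,\sigma)$, and then average. ∎

## B Proof of the Upper Bound and its Corollary

A *scheme of size $t$* consists of:

- a variable $G$, computed by the learner from sheets and coins;
- an index $Z$ in a fixed set of size at most $e^t$, with any known dependence on $(P,G)$;
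- a policy $\pi=\pi(G,Z)$.

Its *rollout law* is $\mathbb E\,\mu(\pi,P)^{\otimes m}$. One may think of $G$ as specifying a library of agents, from which an oracle picks $Z$.

**Lemma B.1 (Halving the library).** *Let $t\ge12\ell$, and let $w\ge2m$ be an integer. Using at most $w^2$ more sheets, a scheme of size $t$ can be replaced by a scheme of size $t/2$. The rollout law changes in total variation by at most*

$$C\left(\sqrt{\frac{mH\ell}{w}}+\frac{m\ell^2}{t}+\frac{m\ell\sqrt H}{w^{1/2}\,t^{1/4}}\right). \tag{2}$$

*Proof.*

**Step 1: Choose how much data to use.** Generate $\tau\sim\mu(\pi,P)$ and take fresh sheets $\omega_1,\omega_2,\dots$. Put $G_i=(G,\omega_{\le i})$ and $B_i=(\omega_{i+1},\dots,\omega_{i+w})$. Summing over $0\le i<w^2$, the chain rule gives

$$\sum_iI(Z;B_i\mid G_i)\le wt,\qquad\sum_iI(\tau;B_i\mid G_i,Z)\le w\ell.$$

Given $(\xi_h,G_i,Z)$, the variables $s_{h+1}$ and $\omega_{i+1}(x(\xi_h))$ have the same law. So for each $h$,

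$$\sum_iI(s_{h+1};Z\mid\xi_h,G_i)\le\sum_iI(\omega_{i+1};Z\mid\xi_h,G_i)\le t.$$

Hence there is a fixed $i$ for which $G'=G_i$ and $B=B_i$ satisfy

$$I(Z;B\mid G')\le\frac{3t}{w},\qquad I(\tau;B\mid G',Z)\le\frac{3\ell}{w},\qquad\sum_hI(s_{h+1};Z\mid\xi_h,G')\le\frac{3Ht}{w^2}. \tag{3}$$

The block $B$ is used only in the analysis.

Let $\lambda_Z=\mathrm{Law}(\tau\mid G',Z)$, with dynamics $Q_Z$. Let $Q_0$ be the dynamics of $\mathrm{Law}(\tau\mid G')$. Since $(G',Z)$ determines $\pi$, we have $\lambda_Z=\mu(\pi,Q_Z)$. Apply Lemma A.4 with conditioning variable $(G',Z)$ and $\sigma=\pi$. By (3),

$$\mathrm{TV}\big(\mathbb E\,\mu(\pi,P)^{\otimes m},\ \mathbb E\,\lambda_Z^{\otimes m}\big)\le C\sqrt{mH\ell/w}. \tag{4}$$

**Step 2: Choose the shorter index.** Generate a *record* from $(G',Z)$ as follows. Run $\pi$. After each prefix $\xi$, draw $(s,u)$ from a maximal coupling of $Q_Z(\cdot\mid\xi)$ and $Q_0(\cdot\mid\xi)$, store both states, and move to $s$. The resulting trajectory has law $\lambda_Z$, and a record takes at most $e^{2\ell}$ values. Let $W=(R_1,\dots,R_m)$ consist of conditionally independent records.

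Apply Lemma A.2 given $G'$, with targets $B,R_1,W$ and $k=\lfloor t/(6\ell)\rfloor\ge t/(12\ell)$. The resulting $Z'$ takes at most $e^{t/2}$ values. Put $\mathcal F=(G',Z')$. Every $\Sigma$-valued $X$ generated from $(\mathcal F,Z)$ satisfies

$$I(X;B\mid\mathcal F)\le\frac{C\ell}{w},\qquad I(X;R_1\mid\mathcal F)\le\frac{C\ell^2}{t},\qquad I(X;W\mid\mathcal F)\le\frac{Cm\ell^2}{t}. \tag{5}$$

Let $\lambda'=\mathrm{Law}(\tau\mid\mathcal F)=\mathbb E[\lambda_Z\mid\mathcal F]$, with dynamics $Q'$.

**Step 3: Build the new agents.** Fix $\mathcal F$. For each value $z$, define pointwise, with $0/0=0$,

$$c_z=\frac{\min\{Q_z,Q_0\}\,\min\{Q_0,Q'\}}{Q_0}\le\min\{Q_z,Q'\}.$$

The policy $\sigma_z$ starts *on script*, where it plays $\pi(G,z)$. On seeing state $s$ after prefix $\xi$, it stays on script with probability $c_z(s\mid\xi)/Q'(s\mid\xi)$. Once off script, it follows a fallback policy $\kappa$ for the rest of the episode.

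To define $\kappa$, let $O_z(y)$ be the probability under $Q'$ of traversing a partial trajectory $y$ on script. It is a product of action probabilities and factors $c_z$, so $O_z(y)\le\lambda_z(y)$. Set

$$D(y)=\lambda'(y)-\mathbb E[O_Z(y)\mid\mathcal F]\ge0.$$

If $y$ ends in a nonterminal state, then $\sum_aD(y,a)=D(y)$. Put $\kappa(a\mid y)=D(y,a)/D(y)$, or the uniform law if $D(y)=0$. The fallback depends only on $\mathcal F$.

We claim that

$$\mathbb E[\mu(\sigma_Z,Q')\mid\mathcal F]=\lambda'. \tag{6}$$

Suppose inductively that a history $y$ ending in a state has averaged probability $\lambda'(y)$. Its off-script mass is then $D(y)$. So $(y,a)$ has mass $\mathbb E[O_Z(y,a)\mid\mathcal F]+D(y,a)=\lambda'(y,a)$. Multiplying by $Q'(s\mid y,a)$ gives $\lambda'(y,a,s)$, which completes the induction.

**Step 4: Couple the old and new rollouts.** Read a record in order. At each prefix, use the stored $u$ to draw $s'$ through a maximal coupling of $Q_0$ and $Q'$.

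At the first step where $s=u=s'$ fails, set $b=1$. Form $\tau'$ by moving to $s'$ from the current prefix and continuing with $\kappa$ under $Q'$. If there is no such step, set $b=0$ and let $\tau'$ be the recorded trajectory.

At each on-script step, $s'$ has law $Q'$, and the three states all equal a given state with probability $c_Z$. Hence $\tau'\sim\mu(\sigma_Z,Q')$ given $(\mathcal F,Z)$. Crucially, $(\tau',b)$ is generated from $\mathcal F$ and the record, without using $Z$.

By a union bound,

$$\Pr(b=1)\le\sum_h\mathbb E\big[\mathrm{TV}(Q_Z,Q_0)+\mathrm{TV}(Q',Q_0)\big],$$

where the kernels are evaluated at $\xi_h\sim\lambda_Z$. The corresponding expected KL divergences are $I(s_{h+1};Z\mid\xi_h,G')$ and $I(s_{h+1};Z'\mid\xi_h,G')$. The second is at most the first. Pinsker's inequality, Cauchy–Schwarz and (3) give

$$\Pr(b=1)\le3H\sqrt t/w. \tag{7}$$

**Step 5: Hide the edits.** Apply Step 4 to all $m$ records. For each value of $\mathcal F$, use Lemma A.3 with the smallest valid $\alpha$ and $\beta$. Its equal-marginal assumption is (6).

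The kernel generating $X$ in (5) may be chosen separately for each value of $\mathcal F$. By data processing, $\mathbb E\alpha\le C\ell^2/t$ and $\mathbb E\beta\le Cm\ell^2/t$. Averaging with Cauchy–Schwarz and (7) gives

$$\mathrm{TV}\big(\mathbb E\,\lambda_Z^{\otimes m},\ \mathbb E\,\mu(\sigma_Z,Q')^{\otimes m}\big)\le\frac{Cm\ell^2}{t}+\frac{Cm\ell\sqrt H}{w^{1/2}t^{1/4}}. \tag{8}$$

**Step 6: Resample the old index.** Generate $\tilde Z$ from $\mathcal F$ with law $\mathrm{Law}(Z\mid\mathcal F)$, and put $\sigma=\sigma_{\tilde Z}$. Both (6) and (8) hold with $\sigma$ in place of $\sigma_Z$.

This defines a scheme of size $t/2$. Indeed, the learner can generate from $G'$ a table containing a draw $U(z')\sim\mathrm{Law}(Z\mid G',Z'=z')$ for each possible $z'$. Its new variable is $(G',U)$, the new index is $Z'$, and $\tilde Z=U(Z')$.

**Step 7: Return to the true model.** Generate $\tau^\circ\sim\lambda_Z$ from $(G',Z)$. The KL divergence between the laws of $(\mathcal F,B,\tau)$ and $(\mathcal F,B,\tau^\circ)$ is at most $I(\tau;B\mid G',Z)\le3\ell/w$. By (5), $I(\tau^\circ;B\mid\mathcal F)\le C\ell/w$.

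The Hellinger triangle inequality therefore verifies the hypothesis of Lemma A.4 with $\eta=C\ell/w$. Together with (6), that lemma gives

$$\mathrm{TV}\big(\mathbb E\,\mu(\sigma,Q')^{\otimes m},\ \mathbb E\,\mu(\sigma,P)^{\otimes m}\big)\le C\sqrt{mH\ell/w}. \tag{9}$$

Adding (4), (8) and (9) proves (2). ∎

**Proof of Theorem 4.3.** Set

$$r=\lceil\log_2t\rceil,\qquad w=\lceil4H\ell r^2m^{5/4}/\varepsilon^2\rceil,\qquad t_*=\varepsilon^2w^2/m.$$

Then $w\ge2m$ and $t_*\ge12\ell$.

**Step 1: Halve repeatedly.** Start with trivial $G$, and apply Lemma B.1 while the size exceeds $t_*$. There are at most $r$ applications. The last two terms of (2) form geometric series, so the total error is at most

$$C\left(r\sqrt{\frac{mH\ell}{w}}+\frac{m^2\ell^2}{\varepsilon^2w^2}+\frac{m^{5/4}\ell\sqrt H}{\sqrt\varepsilon\,w}\right)\le C\varepsilon.$$

**Step 2: Discard the last index.** Split $w^2$ fresh sheets into at least $w^2/(2m)$ blocks of $m$ sheets. By the chain rule, some block $B$ satisfies

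$$I(Z;B\mid G')\le2mt_*/w^2=2\varepsilon^2,$$

where $G'$ consists of $G$ and the earlier blocks. Replace $Z$ by an independent draw from $\mathrm{Law}(Z\mid G')$. By Pinsker's inequality, the law of $(G',Z,B)$ changes by at most $\varepsilon$. So does the rollout law, because $B$ generates the $m$ rollouts.

The policy now depends only on coins and at most $(r+1)w^2$ sheets. Rescaling $\varepsilon$ finishes the proof. ∎

**Proof of Theorem 4.1.** It suffices to obtain regret $C\varepsilon$.

**Step 1: The case $S\le m^{3/2}$.** Let $\hat P$ be the empirical model. The method of types gives

$$\Pr\big(\mathrm{KL}(\hat P(\cdot\mid x)\|P(\cdot\mid x))>u\big)\le(n+1)^Se^{-nu}.$$

With probability at least $1-\varepsilon$, every site therefore has divergence at most $\varepsilon^2/(mH)$. On that event, the chain rule and Pinsker's inequality give $|J_T(\pi,\hat P)-J_T(\pi,P)|\le\varepsilon$ for all $\pi$. Optimizing in $\hat P$ has expected regret at most $3\varepsilon$.

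**Step 2: Bayes regret when $S>m^{3/2}$.** Fix a finitely supported prior on $P$. Let $q=\lceil mHS/\varepsilon\rceil$. Let $Z$ be a model with entries in $q^{-1}\mathbb Z$ that is within total variation $\varepsilon/(mH)$ of $P$ at every site. Let $\pi_Z$ maximize $J_T(\cdot,Z)$. By coupling, $\pi_Z$ has regret at most $2\varepsilon$ in $P$.

Apply Theorem 4.3 with $t=HS^2A\log(q+1)$. Since $\log(2t)=O(\iota)$ and $\ell\le H\iota$, it uses $O(H^4\iota^7m^{5/2}/\varepsilon^4)$ sheets. Since $T$ takes values in $[0,1]$, the resulting learner has Bayes regret at most $3\varepsilon$.

**Step 3: Remove the prior.** There are finitely many possible datasets, and the space of policies is compact. Randomized learners therefore form a weakly compact convex set, on which expected regret in each model is continuous and affine.

By Step 2 and the minimax theorem, each finite set of models admits a learner with expected regret at most $3\varepsilon$ on all of them. The finite intersection property gives one learner that achieves this in every model. ∎

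**Proof of Corollary 4.4.** Run Algorithm 1 on $r=\lceil\log_2(2k/\zeta)\rceil$ independent groups of sheets. By Markov's inequality and a union bound, with probability at least $1-\zeta/2$ every audit has a candidate with regret at most $2\varepsilon$.

Use $m\lceil\varepsilon^{-2}\log(4kr/\zeta)\rceil$ further sheets to evaluate all candidates. By Hoeffding's inequality, all estimates are $\varepsilon$-accurate with probability at least $1-\zeta/2$. The empirically best candidate then has regret at most $4\varepsilon$. The bias adds at most $2\eta$. ∎

## C Proof of the Lower Bound

We use the following published fact [22, Lemma 1]. For each integer $L\ge1$ there are laws $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $L$ and

$$\Delta:=\mathbb E_{\nu_1}|\theta|-\mathbb E_{\nu_0}|\theta|\ge c/L.$$

**Proof of Theorem 4.2.** The first $\lceil\log_AS\rceil$ transitions are known and deterministic, and let the agent reach any state. The $N=SA\ge80$ sites of the next step are called *arms*. The audit reads only the state–action pair that follows the arm.

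**Step 1: A planted arm is hard to find.** Draw the next-state laws of the arms independently. One uniformly random arm uses a *planted* prior, and all others use a *null* prior. Suppose the laws of $n$ samples from an arm under the two priors are within total variation $1/20$, and that $K\le(n+1)N/20$.

Run the learner with all arms null. At most $N/20$ arms receive more than $n$ calls. At most $4\le N/20$ arms are chosen by its output policy with probability at least $1/4$.

Couple this run to the planted run through the first $n$ samples of the planted arm. It follows that, with probability at least $17/20$, the learner's policy chooses the planted arm with probability less than $1/4$.

**Step 2: A first bound.** Let the planted arm reach a marked state with probability $1/m$, and a default state otherwise. Null arms always reach the default state. The audit accepts if some rollout reaches the marked state.

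The optimal value is at least $1-1/e$. A policy with weight below $1/4$ on the planted arm has value below $1/4$. If Step 1 applies with $n=\lfloor m/20\rfloor$, the expected regret exceeds $1/4$. Hence $K>Nm/400$.

Now put

$$M=\min\{\lfloor S/2\rfloor,\lfloor m^{3/2}\rfloor\},\qquad L=\lceil2\log_2(30SA)\rceil.$$

If $M<C_1L^3$ for a large constant $C_1$, the first bound proves the theorem. Assume from now on that $M\ge C_1L^3$.

**Step 3: The main instance.** Set $g=1000/\sqrt m$, $\delta=g/\Delta$ and $b=\mathbb E_{\nu_0}|\theta|$. Since $m\ge M^{2/3}$, we have $\delta\le1$ when $C_1$ is large.

An arm has a parameter $\theta\in[-1,1]^M$. It leads to a state $(v,y)$, where $v$ is uniform on $[M]$ and $y\in\{\pm1\}$ has conditional mean $\delta\theta_v$. The coordinates of $\theta$ are i.i.d. from $\nu_1$ for the planted arm and from $\nu_0$ for null arms. The next action is read as a sign $a$, through a fixed map of the actions onto $\{\pm1\}$.

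The audit accepts exactly when both conditions hold:

- no two rollouts have the same $v$ and different signs $a$;
- the average of $ay$ is at least $\delta b+3g/4$.

By Hoeffding's inequality and $M\ge C_1L^3$, with probability at least $19/20$ every arm has $M^{-1}\|\theta\|_1$ within $\Delta/8$ of its prior mean. Call such a model *typical*.

**Step 4: Passing requires the planted arm.** Fix a typical model. Choosing the planted arm and playing $a=\operatorname{sign}\theta_v$ creates no conflicts and gives $\mathbb E[ay]\ge\delta b+7g/8$. By Chebyshev's inequality, this policy has value at least $0.9$.

Now take any policy with weight below $1/4$ on the planted arm. Let $a^*(v)$ be its more likely sign given $v$, and let $\chi=\Pr(a\ne a^*(v))$. Convexity of the $\ell_1$ norm gives

$$\mathbb E[ay]\le\mathbb E[a^*(v)y]+2\chi\le\delta b+3g/8+2\chi.$$

If $\chi\le g/8$, Chebyshev's inequality bounds the value by $0.1$.

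Suppose instead that $\chi>g/8$, and take $\mathrm{Poi}(m/2)$ rollouts. The counts of the pairs $(v,a)$ are then independent Poisson variables. At $v$, their means $p_v\le q_v$ satisfy

$$\sum_vp_v=m\chi/2,\qquad q_v\ge\frac m{4M}\ge\frac1{4\sqrt m}.$$

For $0\le p\le q$ we have

$$1-(1-e^{-p})(1-e^{-q})\le\exp\big(-p(1-e^{-q})/2\big),$$

as one sees by differentiating the logarithm of the left side in $p$. Since $1-e^{-q_v}\ge1/(8\sqrt m)$, there is no conflict with probability at most $\exp(-\sqrt m\,\chi/32)\le e^{-3.9}$.

The Poisson count is at most $m$ with probability at least $1/2$, and extra rollouts can only add conflicts. So the policy has value at most $2e^{-3.9}<0.1$.

**Step 5: The priors are indistinguishable.** Take $n=\lfloor M/\delta^2\rfloor$ samples from one arm, and condition on their $v$-coordinates. If a given $v$ occurs $k$ times, its signs have density $\mathbb E\prod_{i\le k}(1+\delta\theta y_i)$ with respect to the uniform law. By Parseval's identity and moment matching, the two priors give sign laws with

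$$\mathrm{TV}^2\le\sum_{j>L}\binom kj\delta^{2j}.$$

Since $\mathbb E\binom kj\le(n/M)^j/j!$, the right side has mean at most $\sum_{j>L}1/j!\le2^{1-L}$. Summing over $v$, the laws of all $n$ samples are within total variation $M2^{(1-L)/2}\le1/20$.

**Step 6: Conclude.** Suppose $K\le(n+1)N/20$. By Steps 1, 3 and 5, with probability at least $0.8$ the model is typical and the output policy has weight below $1/4$ on the planted arm. Step 4 then gives regret at least $0.8$, so the expected regret exceeds $1/4$. Therefore

$$K>\frac{NM}{20\delta^2}\ge\frac{c\,SA\,m\min\{S,m^{3/2}\}}{L^2}.\qquad∎$$
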